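# Random Operating Points Are Asymptotically Optimal for the Switched Linearization of Saddle Nonlinearities

Claude

*Autonomous unpublished manuscript*

**Abstract**

A nonlinear system can be replaced by a switched model whose modes are its linearizations at $C$ operating points. This paper asks where to place these points when accuracy is measured by the switching loss of hybrid system identification. For a convex nonlinearity this is a classical quantization problem, in which a regular pattern beats independent sampling by a constant factor. We prove that this advantage disappears for every smooth nonlinearity of two regressors with an indefinite Hessian. Asymptotically, and at every error threshold, no arrangement does better than independent sampling with the same density. We deduce an exact formula for the optimal $p$th-power risk, which has order $(C\log C)^{-p}$, together with the optimal density and the limit law of the error. The results apply to first-order bilinear systems and to first-order control-affine systems whose gain has a nonvanishing derivative.

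**Keywords:** Switched systems, Linearization, Optimal quantization, Model selection.

## 1. Introduction

One use of switched models is to describe a nonlinear system by a collection of linear ones [10]. In gain scheduling, the submodels are obtained by linearizing the system at a list of operating points [15]. In identification, a switched model is scored by the switching loss, which charges each data point the error of the submodel that fits it best.

Massucci, Lauer and Gilson [12] bound the gap between the expected and empirical values of this loss; see [13] for more recent bounds. They select the number of modes $C$ by balancing their bound against the empirical risk. Their analysis describes the term that increases with $C$. Here we study the term that decreases: how small can the switching risk of $C$ linearizations be, and which operating points achieve it?

For a convex nonlinearity, the linearization error is a Bregman divergence and the answer comes from quantization theory. Zador's theorem [8, 16] was extended to such divergences in [11] and [3]. The error of a linearization is then small only near its operating point, and it pays to arrange the points regularly [7, 14]. These results require convexity, so they exclude even the bilinear system $y_i=y_{i-1}u_{i-1}$, whose graph is a saddle. The closest work on saddles concerns triangulations, for which the uniform error has order $1/C$ and the issue is the best constant [1, 4]. Under the switching loss, however, a linearization can be used on the whole cross-shaped region where it is accurate. Many of these regions intersect, and the problem is to find how far their overlap can be reduced.

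We show that it cannot be reduced below that of independent sampling. This gives a Zador-type theorem with an explicit constant for indefinite Bregman divergences in the plane. We know of no earlier result of this kind. The upper bound adapts the usual computation for random quantizers [5, 16], and the main contribution is the matching lower bound. Its proof borrows two ideas: products of functions on dyadic rectangles of different shapes, as in the Riesz products of Halász [9], and the $L^2$ count of tube intersections of Córdoba [6].

*Paper Organization:* Section 2 states the problem and recalls the convex case. Section 3 gives the results and their consequences for the number of modes. Section 4 works out two examples, and Section 5 lists open issues. Proofs are in the appendices.

*Notation:* The area of a set $S$ is $|S|$, its indicator is $\mathbf 1_S$, and $t_+=\max(t,0)$. Logarithms are natural unless a base is shown, and smooth means $C^\infty$. We write $a\lesssim b$ for $a=O(b)$, and $a\asymp b$ if $a\lesssim b\lesssim a$.

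## 2. Preliminaries

We define the models in Sect. 2.1 and relate them to quantization in Sect. 2.2.

### 2.1. Switched models made of linearizations

Consider a noise-free system $y_i=g(\boldsymbol x_i)$ with two regressors, such as $\boldsymbol x_i=(y_{i-1},u_{i-1})$. The regression vector is distributed as a random vector $X$ with a bounded density $\rho$ on a compact rectangle $\mathcal X\subset\mathbb R^2$. Only this marginal law matters, so no mixing condition is needed.

**Definition 1 (Saddle nonlinearity).** *The function $g$ is a saddle nonlinearity if it is smooth near $\mathcal X$ and its Hessian $H$ satisfies $\det H<0$ on $\mathcal X$. We then set $\kappa=\sqrt{-\det H}$.*

The linearization at $c\in\mathcal X$ and its residual are
$$f_c(\boldsymbol x)=g(c)+\nabla g(c)^T(\boldsymbol x-c),\qquad r_c=g-f_c .$$
The submodel $f_c$ is linear in the regression vector extended by a constant entry. A *design* is a list $\mathbf c=(c_1,\dots,c_C)\in\mathcal X^C$. For $p>0$, its pointwise error and its switching risk are
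$$R_{\mathbf c}(\boldsymbol x)=\min_{1\le j\le C}|r_{c_j}(\boldsymbol x)|,\qquad L(\mathbf c)=\mathbb E\,R_{\mathbf c}(X)^p .$$
For $p\in\{1,2\}$, this is the expectation of the loss (3) in [12].

**Problem 1.** *Determine $L_C^*=\inf_{\mathbf c\in\mathcal X^C}L(\mathbf c)$ as $C\to\infty$, and find designs that attain it asymptotically.*

### 2.2. The convex case

If $g(\boldsymbol x)=\|\boldsymbol x\|_2^2$, then $r_c(\boldsymbol x)=\|\boldsymbol x-c\|_2^2$, and Problem 1 with $p=1$ is the $k$-means problem. For $X$ uniform on the unit square, the hexagonal pattern is asymptotically optimal and $CL_C^*\to5/(18\sqrt3)$ [7, 14]. Independent uniform points give the limit $1/\pi$ [8], which is almost twice as large.

## 3. Optimal operating points for saddle nonlinearities

From now on, $g$ is a saddle nonlinearity. Section 3.1 states the geometric inequality behind the results, Sect. 3.2 solves Problem 1, and Sect. 3.3 turns to the number of modes.

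### 3.1. A covering inequality

In suitable local coordinates, the set $\{|r_c|\le\epsilon\}$ is close to a hyperbolic cross whose two branches may be bent.

**Definition 2 (Bent crosses).** *Fix $\zeta\in(0,1]$ and two smooth functions $A,B$ on $[-1,2]^2\times[-\zeta,\zeta]$, each of which is either identically zero or nowhere zero. For $c\in[-1,2]^2$, the cross $K_c(\epsilon)$ is the set of points $c+(u,v)$ such that*
$$|v|\le|u|\le\zeta\quad\text{and}\quad|u|\,|v-u^2A(c,u)|\le\epsilon,$$
*or*
$$|u|\le|v|\le\zeta\quad\text{and}\quad|v|\,|u-v^2B(c,v)|\le\epsilon .$$

A cross has area $(4+o(1))\epsilon\log(1/\epsilon)$. If a family of crosses has total area $\theta$, the union bound says that it leaves at least $1-\theta$ of the unit square uncovered. Independent uniform centers leave about $e^{-\theta}$. The second value is the best possible.

**Theorem 1.** *Fix $\zeta,A,B$ and $\Theta>0$. As $\epsilon\to0$, uniformly over all $n$ with $\theta:=4n\epsilon\log(1/\epsilon)\le\Theta$ and all $c_1,\dots,c_n\in[-1,2]^2$,*
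$$\Big|[0,1]^2\setminus\bigcup_{j=1}^nK_{c_j}(\epsilon)\Big|\ \ge\ e^{-\theta}-o(1).$$

*Proof of Theorem 1.* See Appendix B.

The proof cuts each cross into about $\log_2(1/\epsilon)$ pieces of equal area and different shapes. Since all these pieces share a center, packing the pieces of one shape tightly makes those of other shapes pile up. Once such piles are removed, the remaining pieces are sparse enough to be avoided by a probability density of small entropy.

### 3.2. Error distribution and optimal risk

The next result compares any sequence of designs with independent sampling, at every threshold.

**Theorem 2.** *Let $\mathbf c$ run through designs of sizes $C\to\infty$ whose empirical measures converge weakly to $\Lambda$. Let $\lambda$ be the density of the absolutely continuous part of $\Lambda$. Then, for every $\tau>0$,*
$$\liminf_{C\to\infty}\ \mathbb P\big\{4C\log C\cdot R_{\mathbf c}(X)>\tau\big\}\ \ge\ \int_{\mathcal X}\rho\,e^{-\tau\lambda/\kappa}.\tag{1}$$
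*If the operating points are drawn independently from a continuous positive density $\lambda$, then the probability in (1), averaged over the draw, converges to the right-hand side.*

*Proof of Theorem 2.* See Appendix C.

To optimize over $\lambda$, define
$$W=\int_{\mathcal X}(\rho\kappa^p)^{1/(p+1)},\qquad\lambda^*=(\rho\kappa^p)^{1/(p+1)}/W .$$

**Theorem 3.** *For every $p>0$,*
$$\lim_{C\to\infty}\,(4C\log C)^p\,L_C^*=\Gamma(p+1)\,W^{p+1}.\tag{2}$$
*If $\rho$ is continuous and positive, independent sampling from $\lambda^*$ gives $\mathbb E\,L(\mathbf c)\sim L_C^*$.*

*Moreover, for any designs with $L(\mathbf c)\sim L_C^*$, the empirical measures converge weakly to the law with density $\lambda^*$, and the probability in (1) converges to $\int\rho\,e^{-\tau\lambda^*/\kappa}$ for every $\tau>0$.*

*Proof of Theorem 3.* See Appendix D.

Thus even a fully optimized deterministic design has an error whose limit law is a mixture of exponentials.

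### 3.3. Consequences for the number of modes

Bounded-error methods such as [2] require a given tolerance everywhere. For linearizations, this costs more than any constant factor over the average case.

**Corollary 1.** *As $C\to\infty$, $\;C\log C\cdot\inf_{\mathbf c\in\mathcal X^C}\sup_{\mathcal X}R_{\mathbf c}\to\infty$.*

*Proof.* Otherwise, the probability in (1) vanishes for some $\tau$ along a subsequence of designs, which we may take weakly convergent. But the right-hand side of (1) is positive. ∎

With $\ell_\infty$ regularization and a fixed radius, the penalty of [12] is linear in $C$, with a slope $\omega$ that tends to zero as the effective sample size grows. Its population counterpart for linearizations is $L_C^*+\omega C$.

**Corollary 2.** *As $\omega\to0$, every minimizer of $L_C^*+\omega C$ is asymptotic to*
$$C_\omega=W\left(\frac{p\,(p+1)^p\,\Gamma(p+1)}{4^p\,\omega\log^p(1/\omega)}\right)^{1/(p+1)}.$$

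*Proof.* By (2), the criterion at $C=\lfloor xC_\omega\rfloor$, divided by $\omega C_\omega$, tends to $x+x^{-p}/p$ locally uniformly on $(0,\infty)$. This function has its unique minimum at $x=1$. Very small and very large $x$ are excluded because the two terms of the criterion are nonnegative and monotone. ∎

## 4. Examples

**Example 1 (Bilinear map).** Let $g(\boldsymbol x)=x_1x_2$, with $X$ uniform on the unit square. Then
$$L_C^*\sim\frac{\Gamma(p+1)}{(4C\log C)^p},$$
and $C$ independent copies of $X$ form an asymptotically optimal design. By comparison, the centers of a regular $\sqrt C\times\sqrt C$ grid give exactly $(p+1)^{-2}(4C)^{-p}$.

By Theorems 1 and 2, the least number of linearizations that achieves tolerance $\epsilon$ outside a set of probability $\alpha\in(0,1)$ is asymptotic to
$$\frac{\log(1/\alpha)}{4\epsilon\log(1/\epsilon)}.$$

**Example 2 (Control-affine system).** Let $y_i=g_0(y_{i-1})+g_1(y_{i-1})u_{i-1}$, with $g_0,g_1$ smooth and $g_1'$ nowhere zero. Then $\det H=-(g_1')^2$, so all the results apply with $\kappa=|g_1'|$. The drift $g_0$ affects the constant in (2) and the optimal density only through $\rho$.

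## 5. Conclusion

For a saddle nonlinearity, once the density of the operating points is fixed, optimizing their positions brings no first-order gain over drawing them independently. This determines the optimal switching risk asymptotically, including its constant.

The results are limited to two regressors, noise-free outputs and submodels that are linearizations of the system. In particular, (2) is not claimed to be a lower bound for freely fitted affine submodels. The error terms in the proof decay slowly, so optimized designs may still help at moderate $C$. Two questions left open here are the exact order of the worst-case error in Corollary 1 and the second term in (2).

## Appendix A. Standard tools

Besides the Morse lemma with parameters and the Lebesgue differentiation theorem for measures, we use three facts.

*Dyadic maximal inequality.* If $S\ge0$ on $[0,1)$, the union of the dyadic intervals on which the mean of $S$ exceeds $1/\delta$ has length at most $\delta\int S$.

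*Vitali selection.* A finite family of boxes, ordered by size, has a disjoint subfamily such that every box meets a selected box that is at least as large.

*Entropy inequality.* If $\Psi$ is a bounded probability density on the unit square and $F$ is bounded, Jensen's inequality gives
$$\int_{\{\Psi>0\}}e^{-F}\ \ge\ \exp\Big(-\int\Psi\log\Psi-\int\Psi F\Big).\tag{A.1}$$

## Appendix B. Proof of Theorem 1

Points are written $z=(x,y)$ and centers $c=(a,b)$. Centers are counted with multiplicity. Fix $\delta\in(0,1/6)$. Terms $o(1)$ refer to $\epsilon\to0$ with $\delta$ fixed and are uniform in the centers. Implicit constants may depend on $\zeta,A,B,\Theta$ and, except in terms written $O(\delta)$, on $\delta$.

### B.1. Decomposition into pieces

Let $m=\lceil\log_2(1/\epsilon)\rceil$ and $G=\lceil m^{2/3}\rceil$, so that $n\epsilon=O(1/m)$. Set
$$k_0=\begin{cases}0&\text{if }A\equiv0,\\ \lceil m/3\rceil&\text{otherwise,}\end{cases}\qquad k_1=\begin{cases}m&\text{if }B\equiv0,\\ m-\lceil m/3\rceil&\text{otherwise.}\end{cases}$$

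The *straight pieces* of $c$ are
$$P_{c,i}=c+\{2^{-i-1}<|u|\le2^{-i},\ |uv|\le(1+2^{-G})\epsilon\},\qquad k_0\le i<k_1 .$$
If $A\not\equiv0$, put $\gamma_c(x)=b+(x-a)^2A(c,x-a)$. The *horizontal curved pieces* are
$$P'_{c,s}=\{s/2<|x-a|\le s,\ |x-a|\,|y-\gamma_c(x)|\le\epsilon\},$$
where $s$ is a power of two in $[2^{G-m/3},2^{-G}]$. If $B\not\equiv0$, vertical curved pieces are defined symmetrically. Each center has at most $m$ pieces, each of area $(4\log2+o(1))\epsilon$.

For $|u|\le2^{-G-m/3}$ we have $|u^3A|\le2^{-G}\epsilon$, and similarly for $B$. Hence the pieces cover $K_c(\epsilon)$ except for $O(G)$ dyadic portions of its branches and the rectangle $\{|u|\le2^{-k_1},\,|v|\le2^{k_1-m}\}$. These remainders have total area $O(nG\epsilon)=o(1)$.

To *discard* a set means to ignore it and subtract its area at the end. We discard the remainders. More generally, discarding $o(m)$ pieces per center costs $o(1)$.

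Finally, we project everything onto the torus $\mathbb R^2/\mathbb Z^2$ and apply a uniformly random translation. Projection can only reduce the uncovered area, and translation does not change it. It therefore suffices to bound the losses on average over the translation.

### B.2. The straight pieces

**Lemma 1.** *Let $Z\subset\{1,\dots,N\}^2$ occupy at most a fraction $\delta$ of each row and each column. There is a nonnegative matrix $\psi$ that vanishes on $Z$, has mean one on every row and column, and satisfies $\sum\psi\log\psi\le(1+12\delta)\,\#Z$.*

*Proof.* Start from the all-ones matrix. For each $(i,j)\in Z$, at least $(1-3\delta)N^2\ge N^2/2$ pairs $(i',j')$ have $(i,j')$, $(i',j)$ and $(i',j')$ all outside $Z$. Add the average, over these pairs, of the matrix with entries $+1$ at $(i,j')$ and $(i',j)$ and $-1$ at $(i,j)$ and $(i',j')$.

The result $\psi$ has the required means and vanishes on $Z$. Outside $Z$, write $\psi=1+f$. Then $-2\delta\le f\le4\delta$, $\sum f=\#Z$ and $\sum|f|\le3\,\#Z$. The claim follows from $(1+f)\log(1+f)\le f+f^2$. ∎

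**Lemma 2.** *For each translation there is a probability density $\Psi$ on the torus with the following properties.*

1. *It is constant on dyadic rectangles of width $2^{-k_1}$ and height $2^{k_0-m}$.*
2. *It has mean one on every horizontal dyadic segment of length $2^{-k_0}$ and every vertical dyadic segment of length $2^{k_1-m}$.*
3. *$\int\Psi\log\Psi\le(1+12\delta)\,\theta\,(k_1-k_0)/m+o(1)$.*
4. *The straight pieces cover a part of $\{\Psi>0\}$ whose area is $O(\delta)+o(1)$ on average over the translation.*

*Proof.* For integers $0\le k\le l\le m$, a rectangle of *type* $I=[k,l]$ is a dyadic rectangle of width $2^{-k}$ and height $2^{l-m}$. Let $E_I$ denote averaging over these rectangles. Let $\nu_I(z)$ be $2^{k-l}$ times the number of centers in the rectangle of type $I$ that contains $z$. If $I\vee I'$ is the smallest interval containing $I$ and $I'$, then
$$E_{I'}\nu_I=\nu_{I\vee I'},\qquad\int\nu_I=\bar\nu:=n2^{-m}=O(1/m).\tag{B.1}$$

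Put $h=\lceil\log_2(1/\delta)\rceil$, $\eta=\delta^316^{-h}$ and $I_i=[i-h,i+h]$. Discard the scales $i\notin[\sqrt m,m-\sqrt m]$. Also discard $P_{c,i}$ if it is not contained in the rectangle of type $I_i$ that contains $c$. This has probability at most $14\cdot2^{-h}$ over the translation, so the mean cost is $O(\delta)+o(1)$.

*Step 1: choice of a block length.* Let $S=\sum_{i=h}^{m-h}\nu_{I_i}$. Let $\mathcal E$ be the union of the horizontal and vertical dyadic segments on which the mean of $S$ exceeds $1/\delta$. The maximal inequality gives $|\mathcal E|\le2\delta m\bar\nu=O(\delta)$.

Let $t$ range over the integers in $[m^{1/4},m^{1/2}]$. The function $\nu_{[i-t,i+h]}$ is the average of $\nu_{I_{i-t+h}}$ over vertical dyadic segments of length $2^{i+h-m}$. Since this length does not depend on $t$, we have $\sum_t\nu_{[i-t,i+h]}\le1/\delta$ outside $\mathcal E$. Symmetrically, $\sum_t\nu_{[i-h,i+t]}\le1/\delta$ outside $\mathcal E$. Define
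$$D_{i,t}=\{\nu_{[i-t,i+h]}>\eta/t\}\cup\{\nu_{[i-h,i+t]}>\eta/t\}.$$
Then $\sum_tt^{-1}\mathbf 1_{D_{i,t}}\le2/(\delta\eta)$ outside $\mathcal E$. As $\sum_t1/t\to\infty$, some $t$ satisfies
$$\sum_i\int_{D_{i,t}\setminus\mathcal E}\nu_{I_i}\le\frac{2m\bar\nu}{\delta\eta\sum_{t'}1/t'}=o(1).\tag{B.2}$$

Fix this $t$ and set $T=\lceil t/\delta\rceil$. The *blocks* are the intervals $[k,k+T]\subset[k_0,k_1]$ with $k-k_0$ a multiple of $T$. Discard each scale $i$ for which $[i-t,i+t]$ lies in no block. This costs $O(\delta)+o(1)$.

*Step 2: rows and columns are sparse.* Fix a block $[k,k+T]$. Each rectangle of this type is a $2^T\times2^T$ array of *cells* of width $2^{-k-T}$ and height $2^{k-m}$. Its rows have type $[k,k]$ and its columns have type $[k+T,k+T]$.

Enlarge each remaining piece whose scale is in the block to the union of the cells that it meets. Its area grows by a factor $1+O(2^{-t})$, and it stays in its rectangle of type $I_i$. Let $Z_i$ be the union of the enlarged pieces of scale $i$, and let $Z$ be the union of the $Z_i$ in the block. Then $\mathbf 1_{Z_i}\le4^h\nu_{I_i}$. By (B.1), the fraction of a row occupied by $Z$ is at most
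$$4^h\sum_{i'}\nu_{[k,i'+h]},\tag{B.3}$$
where the sum has at most $T$ terms.

For remaining scales $i,i'$ in the block, we claim that
$$\int\nu_{I_i}\ \mathbf 1_{\{\nu_{[i-t,i+h]}\le\eta/t\}}\ \nu_{[k,i'+h]}\ \le\ \eta\bar\nu/t.\tag{B.4}$$
The first two factors are constant on rectangles of type $I_i$, so the third may be replaced by $\nu_{[k,\max(i,i')+h]}$. Since $k\le i-t$, the last two factors are now constant on rectangles of type $[i-t,i+h]$. The first may therefore be replaced by $\nu_{[i-t,i+h]}$, which is at most $\eta/t$ where the indicator is nonzero. This proves (B.4).

Call a row or column *overfull* if $Z$ occupies more than a fraction $\delta$ of it. By (B.3), (B.4) and Markov's inequality, the part of $Z_i\setminus D_{i,t}$ in overfull rows has area at most
$$16^hT\eta\bar\nu/(\delta t)\le2\delta\bar\nu .$$
The same bound holds for columns. Discard the part of $Z$ in overfull rows and columns, and call the rest $Z'$. By this bound, (B.2) and the bound on $|\mathcal E|$, the union over all blocks of the discarded parts has area $O(\delta)+o(1)$.

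*Step 3: gluing the blocks.* Apply Lemma 1 to $Z'$ in each array of the block $[k,k+T]$. This gives a function $\psi_k$ that is constant on cells, vanishes on $Z'$, and satisfies $\int\psi_k\log\psi_k\le(1+12\delta)|Z'|$. Set $\Psi=\prod_k\psi_k$. Properties 1 and 4 follow from the construction.

On a horizontal dyadic segment of length $2^{-k}$, the function $\psi_k$ has mean one and the factors of all earlier blocks are constant. On a vertical dyadic segment of length $2^{k+T-m}$, it has mean one and the factors of all later blocks are constant. The factors can thus be integrated out horizontally from the last to the first, or vertically from the first to the last. This proves property 2.

Integrating out from both ends until only block $k$ remains gives $\int\Psi\log\psi_k=\int\psi_k\log\psi_k$. The areas of the sets $Z'$ sum to at most $(k_1-k_0)n(4\log2+o(1))\epsilon$, which proves property 3. ∎

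### B.3. The curved pieces

We treat horizontal pieces, the vertical case being symmetric. In this subsection we work in the plane, before projection.

Fix a Lipschitz function $\chi\ge0$ supported in $[-2,2]$, with $\chi(u)\ge2/|u|$ for $1/2\le|u|\le1$ and $\int\chi\le(1+\delta)4\log2$. Put $J=2^{\lceil\sqrt m\rceil}$ and $w_s=J\epsilon/s$, and define
$$\vartheta_{c,s}(x,y)=\frac\epsilon s\,\chi\Big(\frac{x-a}s\Big)\,\frac{\mathbf 1_{\{|y-\gamma_c(x)|\le w_s\}}}{2w_s}.$$
On every vertical line, the integral of $\vartheta_{c,s}$ is at least the length of the section of $P'_{c,s}$.

**Lemma 3.** *One can discard curved pieces whose union has area $o(1)$ so that, for each $s$, the sum $\varphi_s=\sum_c\vartheta_{c,s}$ over the remaining pieces satisfies*
$$\|\varphi_s\|_2^2\lesssim m^{-15/8},\qquad\|\varphi_s-\varphi_s(\cdot+e)\|_2^2\lesssim m^{-5}$$
*for all $e=(e_1,e_2)$ with $s|e_1|+|e_2|\le2^{1-G}s^2$.*

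*Proof.* Let $N_c(r,w)$ be the number of centers in $c+[-r,r]\times[-w,w]$, and put
$$\Sigma_c(s,w)=\frac\epsilon{sw}\,N_c(w/s,w).$$
For $|x-a|=O(s)$, differentiation gives
$$\partial_a\gamma_c=O(s),\quad\partial_b\gamma_c=1+O(s^2),\quad\partial_a\gamma_c'=-2A+O(s),\quad\partial_b\gamma_c'=O(s).\tag{B.5}$$

*Step 1: concentrations of centers.* Let $r(c)$ be the largest power of two $r\le1$ with $N_c(r,r^2)>m^{1/8}nr^3$. The pieces with $s\le r(c)$ lie in a fixed dilate of the box $c+[-r(c),r(c)]\times[-r(c)^2,r(c)^2]$. For disjoint boxes of this kind, $\sum r(c)^3\le m^{-1/8}$. By Vitali selection, these pieces cover an area $O(m^{-1/8})$.

Discard them, together with the $O(\sqrt m)$ pieces per center that have $r(c)<s\le Jr(c)$. Each remaining piece satisfies
$$N_c(r,r^2)\lesssim m^{1/8}nr^3\qquad\text{for }s/J\le r\le1.\tag{B.6}$$
Taking $r\asymp\sqrt w$ gives
$$\Sigma_c(s,w)\lesssim m^{-7/8}\sqrt w/s\qquad\text{for }s^2/J^2\le w\lesssim s^2.\tag{B.7}$$

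*Step 2: bundles of nearly parallel pieces.* Call $(c,s)$ *crowded* if $\Sigma_c(s,w)>m$ for some $w\in[\epsilon/s,s^2]$. For fixed $s$, choose one such $w$ for each crowded center and apply Vitali selection to the boxes $c+[-w/s,w/s]\times[-w,w]$.

By (B.5), the pieces of scale $s$ centered in the threefold dilate of a selected box lie in a tube of area $O(sw)$. Moreover, $sw<\epsilon N_c(w/s,w)/m$. The crowded pieces thus cover an area $O(n\epsilon/m)$ per scale, and $o(1)$ in total. Discard them.

Call $(c,s)$ *bundled* if $\Sigma_c(s,w)>m^{-5}$ for some $w\in[w_s,s^2/J^2]$. In that case, every $s'\in[s/J,s/m^6]$ satisfies $\epsilon/s'\le w\le s'^2$ and
$$\Sigma_c(s',w)\ge(s/s')\,\Sigma_c(s,w)>m,$$
so $(c,s')$ is crowded. Two scales of one center that are bundled but not crowded therefore have a ratio below $m^6$ or above $J$. There are $O(\sqrt m\log m)$ such scales per center, and we discard them. Each remaining piece satisfies
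$$\Sigma_c(s,w)\le m^{-5}\qquad\text{for }w_s\le w\le s^2/J^2.\tag{B.8}$$

*Step 3: pairwise overlaps.* Let $\Omega$ be the triangular probability density on $[-2w_s,2w_s]$. For two centers $c$ and $c'=(a',b')$, set
$$\Delta_e(x)=\gamma_c(x)+e_2-\gamma_{c'}(x+e_1),\qquad d=\max(s|a-a'|,\,|b-b'|).$$
The overlap $M_{cc'}(e)=\int\vartheta_{c,s}\,\vartheta_{c',s}(\cdot+e)$ equals
$$\frac{\epsilon^2}{s^2}\int\chi\Big(\frac{x-a}s\Big)\chi\Big(\frac{x+e_1-a'}s\Big)\Omega(\Delta_e(x))\,dx.\tag{B.9}$$
It vanishes unless $d\lesssim s^2$.

Suppose that it is nonzero and that $d$ exceeds a large constant multiple of $w_s+s|e_1|+|e_2|$. Then $|\Delta_e|\le2w_s$ somewhere, and the first two estimates in (B.5) give $s|a-a'|\asymp d$. Since $A$ has constant sign and is bounded away from zero, the last two give
$$|\Delta_e'|\asymp d/s\qquad\text{on }|x-a|\le3s.\tag{B.10}$$
Use (B.10) to change variables in (B.9), and use $\Omega\le1/(2w_s)$ when $d\lesssim w_s$. In all cases,
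$$M_{cc'}(0)\lesssim\frac{\epsilon^2}{s\max(d,w_s)}.$$

For fixed $c$, the centers $c'$ with $\max(d,w_s)\in(w/2,w]$ therefore contribute $O(\epsilon\Sigma_c(s,w))$. Call a pair *near* if $d\le s^2/J^2$, and *far* otherwise. Summing over $c$ and dyadic $w$, (B.8) and (B.7) give
$$\sum_{\rm near}M_{cc'}(0)\lesssim n\epsilon\,m^{-4}\lesssim m^{-5},\qquad\sum_{\rm far}M_{cc'}(0)\lesssim n\epsilon\,m^{-7/8}\lesssim m^{-15/8}.$$
This proves the first estimate.

*Step 4: translations.* Since all overlaps are nonnegative,
$$\|\varphi_s-\varphi_s(\cdot+e)\|_2^2\le2\sum_{\rm near}M_{cc'}(0)+2\sum_{\rm far}|M_{cc'}(0)-M_{cc'}(e)|.$$
Take a far pair for which at least one of the two overlaps is nonzero. Then $s|a-a'|\asymp d$, and (B.10) holds for both $0$ and $e$.

On $|\xi|\le3$, put $\tilde\Delta_e(\xi)=s^{-2}\Delta_e(a+s\xi)$. The functions $\tilde\Delta_0$ and $\tilde\Delta_e$ have first derivatives of modulus $\gtrsim J^{-2}$, bounded second derivatives, and $C^1$ distance $O(2^{-G})$. By (B.9), $M_{cc'}(e)$ is $\epsilon^2s^{-3}$ times the average, over $w$ with density $\Omega$, of
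$$\frac{\chi(\xi)\,\chi\big(\xi+(a+e_1-a')/s\big)}{|\tilde\Delta_e'(\xi)|}$$
at the root $\xi$ of $\tilde\Delta_e(\xi)=w/s^2$. The value is zero if there is no root.

If either of the equations for $0$ and $e$ has a root in $[-2,2]$, the other has a root within $O(J^22^{-G})$ of it. The displayed quotient then changes by $O(J^62^{-G})$. By (B.6), each $c$ has $O(m^{1/8}ns^3)$ partners with $d\lesssim s^2$. The far pairs thus contribute $O(n^2\epsilon^2m^{1/8}J^62^{-G})=o(m^{-5})$. ∎

### B.4. Combining the pieces

Periodize $\varphi_s$. Its support is bounded, so Lemma 3 remains valid on the torus. Let $\bar\varphi_s=E_{[k_0,k_0]}\varphi_s$ for horizontal pieces, and use $E_{[k_1,k_1]}$ for vertical ones. Two points in one of these rectangles differ by a vector $e$ allowed in Lemma 3. Hence
$$\|\varphi_s-\bar\varphi_s\|_1\le4\sup_e\|\varphi_s-\varphi_s(\cdot+e)\|_1\lesssim m^{-5/2}.\tag{B.11}$$

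A curved piece of scale $s$ has thickness of order $2^{-l}$, where $l=m+\log_2s$. Put $l_j=\lceil2m/3\rceil+j\lceil m^{3/4}\rceil$ for $j\ge0$. Let group $j$ consist of the remaining curved pieces, of either orientation, with $l_j+G\le l\le l_{j+1}-G$. Discard the $o(m)$ scales that belong to no group.

Let $Y_j$ be the union of the dyadic squares of side $2^{-l_{j+1}}$ that meet a piece of group $j$. This enlargement adds an area $O(2^{-G}\epsilon)$ per piece. Let $F_j$ and $\bar F_j$ be the sums of $\varphi_s$ and $\bar\varphi_s$ over the group.

Define a filtration $\mathcal G_j$ as follows. It records the first $l_j$ binary digits of $y$ if $A\not\equiv0$, and all of $y$ otherwise. It records the first $l_j$ digits of $x$ if $B\not\equiv0$, and all of $x$ otherwise. Then $Y_j$ is $\mathcal G_{j+1}$-measurable, while $\Psi$ and all the $\bar F_j$ are $\mathcal G_0$-measurable. Put $\pi_j=\mathbb E[\mathbf 1_{Y_j}\mid\mathcal G_j]$.

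On a vertical line, a horizontal piece of group $j$ and its function $\vartheta_{c,s}$ are supported in one interval of length $2w_s$, and $\vartheta_{c,s}$ has the larger integral. The probability, over the translation, that the grid of mesh $2^{-l_j}$ cuts this interval is $O(J2^{-G})$. Vertical pieces behave symmetrically. Therefore, on average over the translation,
$$\sum_j\int\big(\pi_j-\mathbb E[F_j\mid\mathcal G_j]\big)_+=o(1).$$
By (B.11), we may replace $\mathbb E[F_j\mid\mathcal G_j]$ by $\bar F_j$ in this estimate. Lemma 3 and the Cauchy–Schwarz inequality also give
$$\sum_j\int\bar F_j^2\lesssim m^{3/4}\cdot m\cdot m^{-15/8}=o(1).$$
Since $1-e^{-F}\ge F-F^2$ for $F\ge0$, we obtain, again on average,
$$\sum_j\int\big(\pi_j-1+e^{-\bar F_j}\big)_+=o(1).\tag{B.12}$$

In the integral $\int_{\{\Psi>0\}}\prod_j(1-\mathbf 1_{Y_j})$, replace the factors by $e^{-\bar F_j}$ one at a time, from the last to the first. When factor $j$ is replaced, all the other factors are $\mathcal G_j$-measurable and lie in $[0,1]$. So the integral increases in total by at most the sum in (B.12).

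The resulting integral is $\int_{\{\Psi>0\}}e^{-\bar F}$, with $\bar F=\sum_j\bar F_j$. Property 2 of Lemma 2 gives
$$\int\Psi\bar F=\int\bar F\le(1+\delta)\,\theta\,\frac{k_0+m-k_1}m+o(1).$$
By (A.1) and property 3, the integral is at least $\exp(-(1+12\delta)\theta-o(1))$.

Finally, subtract the discarded sets and the set in property 4, and average over the translation. The uncovered area is at least
$$e^{-(1+12\delta)\theta}-O(\delta)-o(1).$$
Since $\delta$ is arbitrary, Theorem 1 follows. ∎

## Appendix C. Proof of Theorem 2

### C.1. Local form of the residuals

The null directions of $H$ form two transversal smooth line fields. Near any point, there is therefore a chart $\Xi(x,y)$ with $H(\Xi_x,\Xi_x)=H(\Xi_y,\Xi_y)=0$. Put $k=H(\Xi_x,\Xi_y)$. Taking determinants gives
$$|k|=\kappa\,|\det D\Xi|.\tag{C.1}$$
Write $\Xi_{xx}=\sigma_1\Xi_x+q_1\Xi_y$ and $\Xi_{yy}=\sigma_2\Xi_y+q_2\Xi_x$. In this chart, every residual $r=r_c$ satisfies
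$$r_{xx}=\sigma_1r_x+q_1r_y,\qquad r_{yy}=\sigma_2r_y+q_2r_x.\tag{C.2}$$
At the center $c$, it follows that $r,r_x,r_y,r_{xx},r_{yy}$ vanish, that $r_{xy}=k(c)$, and that $r_{xxx}=q_1(c)k(c)$.

The function $u^{-3}r_c(c+(u,u^2A))$ thus extends smoothly to $u=0$, with value $k(c)(A+q_1(c)/6)$. By the implicit function theorem, it has a smooth root $A(c,u)$ with $A(c,0)=-q_1(c)/6$.

In the sector $|v|\le|u|$, we have $r_y(c+(u,v))=k(c)u+O(u^2)$. Fix $z_0$ and $\delta>0$, and let $k_*=|k(z_0)|/(1+\delta)$. For $c$ and $z=c+(u,v)$ close enough to $z_0$, with $|v|\le|u|$, integration in $v$ gives
$$|r_c(z)|\ge k_*|u|\,|v-u^2A(c,u)|,\tag{C.3}$$
$$|r_c(z)|\ge k_*|uv|-|r_c(c+(u,0))|.\tag{C.4}$$

Suppose now that $z$ is a density point of $\{q_1=0\}$. All derivatives of $q_1$ vanish at $z$, since a lowest nonzero Taylor term would make $q_1$ nonzero on a small open cone with vertex $z$. Thus $q_1=O_N(|u|^N)$ on the segment from $c$ to $c+(u,0)$, for every $N$. By (C.2) and Gronwall's inequality,
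$$r_c(c+(u,0))=O_N(|u|^N),\tag{C.5}$$
uniformly in such $z$. Symmetric statements hold in the other sector, with $q_2$ and a function $B$.

### C.2. Planes with two points of tangency

Let $\mathcal B$ be the set of $z\in\mathcal X$ such that $f_z=f_c$ for some $c\in\mathcal X\setminus\{z\}$. Since $\nabla g$ is a local diffeomorphism and $\mathcal X$ is compact, such pairs are uniformly separated. Hence $\mathcal B$ is closed.

It also has area zero. Let $z_1(\xi)\ne z_2(\xi)$ be two local inverses of $\nabla g$, and put $g_j^*(\xi)=\xi^Tz_j(\xi)-g(z_j(\xi))$. The two tangent planes coincide exactly when $g_1^*=g_2^*$. This equation defines a smooth curve, because $\nabla(g_1^*-g_2^*)=z_1-z_2\ne0$. The images of finitely many such curves cover $\mathcal B$.

### C.3. The lower bound

Put $\epsilon_C=\tau/(4C\log C)$. Pass to a subsequence that realizes the lower limit in (1) and along which $\mathbf 1_{\{R_{\mathbf c}>\epsilon_C\}}$ converges weak-$*$ in $L^\infty$ to a function $\phi$. It suffices to show that $\phi\ge e^{-\tau\lambda/\kappa}$ almost everywhere.

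Work in a chart, and let $Q$ be the closed square of side $\ell$ centered at $z_0$. Almost every interior point $z_0$ has the following properties:

- it is a Lebesgue point of $\phi$ and lies outside $\mathcal B$;
- $\Lambda(Q)/\ell^2\to\lambda(z_0)|\det D\Xi(z_0)|$ as $\ell\to0$;
- for each $j\in\{1,2\}$, either $q_j(z_0)\ne0$ or $z_0$ is a density point of $\{q_j=0\}$.

Fix such a point and $\delta>0$. Take $\ell$ so small that $Q$ avoids $\mathcal B$ and the estimates of Sect. C.1 hold near the threefold dilate of $Q$. Let $\zeta\in(0,1)$ be small.

First consider pairs $(c,z)\in\mathcal X\times Q$ for which $c$ is not within sup-distance $\zeta\ell$ of $z$ in the chart. By compactness, $|r_c(z)|+\|\nabla r_c(z)\|$ is bounded below on these pairs. For each $c$, the corresponding points $z$ with $|r_c(z)|\le\epsilon_C$ therefore have area $O(\epsilon_C)$. Their total area is $O(C\epsilon_C)=o(1)$.

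All other pairs involve the $n$ centers in the closed $\zeta\ell$-neighborhood $Q^\zeta$ of $Q$, and $\limsup n/C\le\Lambda(Q^\zeta)$. Consider the horizontal sector.

- If $q_1(z_0)\ne0$, then $A$ is nowhere zero for small $\ell$. By (C.3), the set $\{|r_c|\le\epsilon_C\}$ lies in a bent branch with parameter $\epsilon_C/k_*$.
- If $q_1(z_0)=0$, discard the points of $Q$ that are not density points of $\{q_1=0\}$. Their proportion tends to zero with $\ell$. Also discard the portions of branches with $|u|>\epsilon_C^{2/N}$, whose total area is $O(1/N)$ by (C.3). By (C.4) and (C.5), what remains lies in straight branches with parameter $(1+o(1))\epsilon_C/k_*$.

Treat the vertical sector in the same way. Rescale $Q$ to the unit square and apply Theorem 1 with $\epsilon=(1+o(1))\epsilon_C/(k_*\ell^2)$. Letting $C\to\infty$, then $N\to\infty$, then $\zeta\to0$, we obtain
$$\frac1{\ell^2}\int_Q\phi\ \ge\ \exp\Big(-\frac{\tau\Lambda(Q)}{k_*\ell^2}\Big)-o_{\ell\to0}(1).$$
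Let $\ell\to0$ and then $\delta\to0$. By (C.1), $\phi(z_0)\ge e^{-\tau\lambda(z_0)/\kappa(z_0)}$, which proves (1).

### C.4. Independent operating points

Return to the original coordinates, and let
$$\pi(z,t)=\int_{\mathcal X}\lambda(c)\,\mathbf 1_{\{|r_c(z)|\le t\}}\,dc .$$
The map $c\mapsto r_c(z)$ has gradient $H(c)(c-z)$. Its only critical point is $c=z$, where it has value zero and Hessian $H(z)$. By the Morse lemma, it equals $uv$ in local coordinates whose area element at the origin is $du\,dv/\kappa(z)$. For $t\le d^2$,
$$\big|\{|uv|\le t\}\cap[-d,d]^2\big|=4t\big(1+\log(d^2/t)\big).\tag{C.6}$$
The centers outside any fixed neighborhood of $z$ contribute $O(t)$. Hence, for interior $z$,
$$\pi(z,t)\sim\frac{4\lambda(z)}{\kappa(z)}\,t\log(1/t)\qquad\text{as }t\to0 .$$
It follows that $\mathbb P\{R_{\mathbf c}(z)>\epsilon_C\}=(1-\pi(z,\epsilon_C))^C\to e^{-\tau\lambda(z)/\kappa(z)}$. Integrating against $\rho$ completes the proof. ∎

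## Appendix D. Proof of Theorem 3

*Lower bound.* Every sequence of designs has a subsequence with weakly convergent empirical measures. Along it, (1) and Fatou's lemma give
$$\begin{aligned}\liminf\,(4C\log C)^pL(\mathbf c)&\ge\int_0^\infty p\tau^{p-1}\int_{\mathcal X}\rho\,e^{-\tau\lambda/\kappa}\,d\tau\\&=\Gamma(p+1)\int_{\mathcal X}\rho\,(\kappa/\lambda)^p\ \ge\ \Gamma(p+1)W^{p+1}.\end{aligned}\tag{D.1}$$
The last step is Hölder's inequality together with $\int\lambda\le1$. Equality requires $\lambda=\lambda^*$ almost everywhere.

*Upper bound.* Draw the points independently from a continuous positive density $\lambda$. We show that the convergence in Sect. C.4 extends to the $p$th moment.

Since $|r_c(z)|\lesssim\|z-c\|^2$, we have $\pi(z,t)\gtrsim\min(t,1)$ on all of $\mathcal X$. The residuals are bounded, so $\mathbb E\,R_{\mathbf c}(z)^p=O(C^{-p})$ uniformly in $z$. The points within $C^{-1/8}$ of the boundary therefore contribute $O(C^{-p-1/8})$ to the mean risk. Likewise, errors larger than $C^{-1/2}$ contribute an amount exponentially small in $\sqrt C$. Both contributions are negligible.

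By compactness, the Morse charts can be chosen with uniform size and distortion. For the remaining points $z$ and for $t\le C^{-1/2}$, formula (C.6) with $d\asymp C^{-1/8}$ gives $\pi(z,t)\gtrsim t\log C$. In this range, the tail of $4C\log C\cdot R_{\mathbf c}(z)$ is bounded by a fixed decaying exponential. Dominated convergence yields
$$(4C\log C)^p\,\mathbb E\,L(\mathbf c)\to\Gamma(p+1)\int_{\mathcal X}\rho\,(\kappa/\lambda)^p .$$

If $\rho$ is continuous and positive, take $\lambda=\lambda^*$. In general, fix $\eta>0$ and approximate $\lambda^*+\eta$ almost everywhere by uniformly bounded continuous functions that are at least $\eta$. Normalize them, pass to the limit, and let $\eta\to0$. This proves (2).

*Structure of optimal designs.* If $L(\mathbf c)\sim L_C^*$, equality holds throughout (D.1) for every weak limit. Each such limit therefore has density $\lambda^*$ and no singular part.

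Let $T_C(\tau)$ be the probability in (1), and let $T(\tau)=\int\rho\,e^{-\tau\lambda^*/\kappa}$. We have $\liminf T_C\ge T$ pointwise, so $(T-T_C)_+\to0$ in $L^1(p\tau^{p-1}d\tau)$ by dominated convergence. Since the integrals of $T_C$ converge to that of $T$, it follows that $T_C\to T$ in this space. The functions $T_C$ are monotone and $T$ is continuous, so the convergence holds at every $\tau>0$. ∎
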